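# Multi-Stack StacKAT: Three Stacks Have the Strength of Primitive Recursive Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which program inclusions follow from Kleene algebra and the elementary packet and stack laws in StacKAT with three or more stacks, over at least two stack symbols. No effective axiomatization is complete for this language. We show that an inclusion follows from the laws exactly when its validity is provable in $I\Sigma_1$, or equivalently in primitive recursive arithmetic. If all valid unreachability equations $g=0$ are added, the derivable inclusions are exactly the valid ones with primitive recursive overhead in running time. Both results come from a theorem about Kleene algebra with any finite set of hypotheses whose right-hand sides are star-free: with three auxiliary stacks, it derives exactly those inclusions of the closure semantics that $I\Sigma_1$ proves. With two stacks, the StacKAT laws cannot even justify renaming the symbols on a scratch stack. With one stack they are complete, contrary to a conjecture of Jacobs et al.

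## 1 Introduction

StacKAT [12] extends the network verification language NetKAT [1] with a stack. Its programs are regular expressions over header operations, pushes and pops. Writing $a$ for $\mathsf{push}(a)$ and $\bar a$ for $\mathsf{pop}(a)$, the stack obeys three laws:
$$a\bar a=1,\qquad a\bar b=0\quad(a\ne b),\qquad \bar aa\le 1 .$$
Jacobs et al. decide equivalence for one stack and axiomatize the header-free fragment by an infinite family of rules. They conjecture that Kleene algebra (KA) with the three laws alone is incomplete. They also observe that a second stack, such as a telemetry log kept beside an MPLS label stack, makes equivalence undecidable.

Without a decision procedure, one has to rely on proofs. The laws extend naturally to several stacks, by letting operations on different stacks commute. They cannot be complete, because two stacks simulate a Turing machine and so the valid equations are not recursively enumerable. But this argument does not tell us whether the laws miss simple program transformations or only exotic ones. The same question arises whenever KA is extended with hypotheses that express computation, including plain commutativity conditions.

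Consider the following programs, where subscripts name the stack:
$$
\begin{aligned}
e_0&= b_2\,(\bar a_1a_2)^*\,\bar b_1\;a_1\,(\bar a_2b_1)^*\,\bar b_2,\\
f_0&= a_2\,(\bar a_1b_2)^*\,\bar b_1\;a_1\,(\bar b_2b_1)^*\,\bar a_2 .
\end{aligned}\tag{1}
$$
Both replace a block $ba^n$ on top of stack 1 by $ab^n$, using stack 2 as scratch space. They differ only in the names of the scratch symbols. We will see that the two-stack laws cannot prove $e_0=f_0$. With a third stack, which neither program uses, the proof takes one line.

Our main result is that the third stack supplies far more than this equation. With three stacks, KA and the finitely many local laws derive exactly the inclusions that can be proved valid in primitive recursive arithmetic. Any argument about runs that uses only coding, primitive recursive constructions and $\Sigma_1$-induction can therefore be replaced by a calculation with regular expressions.

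The main difficulty is that, in an arbitrary Kleene algebra, $h^*$ need not be the supremum of the powers of $h$. So one cannot reason one run at a time. We use auxiliary stacks to build a conservative extension with *nonstandard* powers $h^t$ whose supremum is $h^*$. The exponents $t$ satisfy all equations of primitive recursive arithmetic, and every program is the supremum of its nonstandard runs. Arithmetical proofs can then be replayed inside the algebra. A separate argument shows that three stacks provably simulate all the auxiliary ones.

**Contributions.** For stacks over at least two symbols, we establish the following.

- For every finite set of hypotheses with star-free right-hand sides, KA with three auxiliary stacks derives exactly the $I\Sigma_1$-provable inclusions (Theorem 2.1).
- For StacKAT with at least three stacks, the same holds with no auxiliary symbols (Theorem 2.2).
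- With at least three stacks, and relative to valid unreachability equations, the laws derive exactly the valid inclusions with primitive recursive overhead (Theorem 2.3).
- The two-stack laws do not prove $e_0=f_0$, while the one-stack laws are complete, headers included (Section 6).

Theorems are proved where the necessary lemmas are in place. Proofs of the lemmas are in Appendix A.

## 2 A Tour of Multi-Stack StacKAT

Fix a finite set $V$ of at least two values and a finite nonempty set of headers. A *packet* is a tuple $(\alpha,x_1,\dots,x_k)$ of a header and $k$ stacks $x_i\in V^*$, with tops on the right. Programs are regular expressions over these letters:

- $a_i$ pushes $a$ on stack $i$.
- $\bar a_i$ pops stack $i$, and fails unless its top is $a$.
- $\alpha?$ tests that the header is $\alpha$, and $\alpha!$ sets it to $\alpha$.

Operations on single fields are finite sums of products of header letters, as in reduced NetKAT [1]. We write $L(e)$ for the language of $e$ and $[\![e]\!]$ for its relation on packets. An inclusion $e\le f$ is *valid* if $[\![e]\!]\subseteq[\![f]\!]$.

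The finite set $S_k$ consists of the three laws for each stack, the header laws
$$\textstyle\sum_\alpha\alpha?=1,\quad \alpha?\beta?=0\ \ (\alpha\ne\beta),\quad \alpha!\,\alpha?=\alpha!,\quad \alpha?\,\alpha!=\alpha?,\quad \alpha!\,\beta!=\beta!,$$
and the equations saying that letters acting on different components of the packet commute.

### 2.1 Hypotheses and Ghost Stacks

Let $\Gamma$ be a finite alphabet. A hypothesis is *finitary* if it has the form $g\le v_1+\dots+v_m$, where $g$ is an expression, the $v_j$ are words, and $m\ge0$. An equation between star-free expressions counts as two finitary hypotheses. This covers $S_k$, commutativity conditions, monoid presentations, and hypotheses $g=0$. We write $H\vdash e\le f$ for derivability from $H$ and Kozen's axioms for KA [13], treating letters as constants.

The closure semantics of $H$ [7] has a finite description in this case. A *certificate* for $w$ from $L(f)$ is a finite list of words containing $w$, in which each entry either

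- belongs to $L(f)$, or
- has the form $w_1uw_2$, where $u\in L(g)$ for a hypothesis $g\le v_1+\dots+v_m$, and every $w_1v_jw_2$ is an earlier entry.

The inclusion $e\le f$ holds in the closure semantics if every word of $L(e)$ has a certificate from $L(f)$.

A *register* $x$ in a Kleene algebra is a quadruple $\nu_x,s_x,\bar\nu_x,\bar s_x$ satisfying
$$\nu_x\bar\nu_x=s_x\bar s_x=1,\qquad \nu_x\bar s_x=s_x\bar\nu_x=0 .$$
Any two symbols of a stack give a register. Let $H^{+n}$ extend $H$ by $n$ registers made of new letters, each commuting with $\Gamma$ and with the other new registers. We call these *ghost stacks*. They may occur in derivations, but not in the inclusions we want to derive.

### 2.2 Main Results

PRA is quantifier-free primitive recursive arithmetic. $I\Sigma_1$ is first-order arithmetic with induction for $\Sigma_1$ formulas, taken with symbols for all primitive recursive functions. We code words bijectively by numbers and use the standard formalization of finite sequences and machine computations [10]. The predicate $w\in L(g)$ is expressed using a deterministic automaton for $g$. Define
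$$
\begin{aligned}
\mathrm{Incl}_H(e,f)&:\quad \forall w\,\big(w\in L(e)\to\exists\pi\ \mathrm{Cert}_f(\pi,w)\big),\\
\mathrm{Val}(e,f)&:\quad \forall p,p'\,\big(p\,[\![e]\!]\,p'\to p\,[\![f]\!]\,p'\big).
\end{aligned}
$$
Here $\mathrm{Cert}_f(\pi,w)$ is the primitive recursive predicate "$\pi$ is a certificate for $w$ from $L(f)$", and $p\,[\![e]\!]\,p'$ says that some word of $L(e)$ takes $p$ to $p'$. Both sentences are $\Pi_2$.

**Theorem 2.1.** *Let $H$ be a finite set of finitary hypotheses over $\Gamma$, let $e,f$ be expressions over $\Gamma$, and let $3\le n\le\omega$. Then*
$$H^{+n}\vdash e\le f\iff I\Sigma_1\vdash\mathrm{Incl}_H(e,f).$$

**Theorem 2.2.** *For $k\ge3$ and $k$-stack programs $e,f$,*
$$S_k\vdash e\le f\iff I\Sigma_1\vdash\mathrm{Val}(e,f).$$

The third result does not mention arithmetic. Say that $e\le f$ has *overhead* $B$ if, whenever a word $w\in L(e)$ takes $p$ to $p'$, so does some word of $L(f)$ of length at most $B(|w|)$.

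**Theorem 2.3.** *For $k\ge3$, an inclusion between $k$-stack programs follows from $S_k$ and finitely many valid equations of the form $g=0$ if and only if it has primitive recursive overhead.*

### 2.3 Background

We use two classical theorems.

**Parsons [19].** If $I\Sigma_1\vdash\forall x\exists y\,\varphi(x,y)$ with $\varphi$ quantifier-free, then $\mathrm{PRA}\vdash\varphi(x,T(x))$ for some primitive recursive term $T$. In this sense $I\Sigma_1$ and PRA prove the same $\Pi_2$ sentences.

**Goodstein [8].** Every equation provable in PRA follows from the defining equations of the function symbols by equational logic and the *uniqueness rule*. This rule infers $F(x)=F'(x)$ from
$$F(0)=F'(0),\qquad F(x+1)=T(F(x),x),\qquad F'(x+1)=T(F'(x),x),$$
where the terms may contain further variables.

From KA we use completeness for regular languages and closure under matrices [13]. In particular, given a deterministic automaton for $g$ with initial state $q_0$, the system
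$$1\le X_{q_0},\qquad X_q\,a\le X_{q\cdot a}\tag{Aut}$$
has a least solution $(g_q)$ in every Kleene algebra, and $g$ is the sum of the $g_q$ over accepting states. We also use
$$uh\le h'u\ \Rightarrow\ uh^*\le h'^*u,\qquad\text{and the same with }\ge.\tag{Sim}$$
It follows that the elements commuting with a given element form a subalgebra.

Finally, call a preorder $\preceq$ on a Kleene algebra *admissible* if it contains $\le$, is preserved by sums and products, and satisfies both star induction rules. Star is then monotone, since $h\preceq g$ gives $hg^*\preceq g^*$ and so $h^*\preceq g^*$. Hence the quotient by an admissible preorder is a Kleene algebra ordered by $\preceq$.

## 3 Counting with Stacks

A register stores the number $n$ as $\nu_xs_x^n$. An element is *independent of* $x$ if it commutes with the four elements of $x$. For $h$ independent of $x$, and for distinct commuting registers $x,y$, put
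$$\mathsf{do}_x(h)=(\bar s_xh)^*\bar\nu_x,\qquad M_{xy}=\nu_y\,\mathsf{do}_x(s_y).$$
The first program consumes a number and runs $h$ that many times. The second moves a number from $x$ to $y$.

**Lemma 3.1.** *For any collection of at least three mutually commuting registers:*

1. *$\nu_x\mathsf{do}_x(h)=1$ and $s_x\mathsf{do}_x(h)=\mathsf{do}_x(h)\,h$.*
2. *If $u,h,h'$ are independent of $x$ and $uh\le h'u$, then $u\,\mathsf{do}_x(h)\le\mathsf{do}_x(h')\,u$. The same holds with $\ge$.*
3. *If $h$ is independent of $x\neq y$ and of $y$, then $M_{xy}\mathsf{do}_y(h)=\mathsf{do}_x(h)$.*
4. *The element $I_x=M_{xy}M_{yx}$ does not depend on $y\ne x$. Setting $M_{xx}=I_x$, for all $x,y,z$,*
$$M_{xy}M_{yz}=M_{xz},\qquad \nu_xM_{xy}=\nu_y,\qquad s_xM_{xy}=M_{xy}s_y .$$
5. *$I_x=\bar\nu_x\nu_x+\bar s_xI_xs_x$.*

Say that $H$ *has three blocks* if its alphabet contains disjoint sets $\Gamma_1,\Gamma_2,\Gamma_3$ with two properties. First, each $\Gamma_i$ contains four letters that provably form a register commuting with all letters outside $\Gamma_i$. Second, each hypothesis avoids at least one of the three sets. Every $H^{+3}$ has three blocks, and so does $S_k$ for $k\ge3$.

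**Lemma 3.2.** *If $H$ has three blocks and $e,f$ are over its alphabet, then $H^{+\omega}\vdash e\le f$ implies $H\vdash e\le f$.*

The proof codes a ghost stack as a number and keeps that number on a stack that is not currently in use. Since no hypothesis mentions all three blocks, such a stack is available while any one hypothesis is being checked.

## 4 Arithmetic inside Kleene Algebra

Fix a finite set $H$ of finitary hypotheses over $\Gamma$.

### 4.1 Exponents

An *exponent* of a Kleene algebra $K$ is a map $t:K\to K$, written $h\mapsto h^t$, such that

- **(E1)** $uh\le h'u$ implies $uh^t\le h'^tu$, and the same with $\ge$;
- **(E2)** $1^t=1$, and $(gh)^t=g^th^t$ whenever $gh=hg$.

By (E1), whatever commutes with $h$ commutes with $h^t$. The set $N$ of all exponents has a zero and a successor operation, given by $h^0=1$ and $h^{t+1}=h^th$.

**Lemma 4.1.** *There is a Kleene algebra $K$ interpreting $\Gamma$, with a register $\nu,s,\bar\nu,\bar s$, such that, writing $\underline t=\nu s^t$:*

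1. *For $e,f$ over $\Gamma$, we have $e\le f$ in $K$ if and only if $H^{+\omega}\vdash e\le f$.*
2. *For all $g,h\in K$ there is $R(g,h)\in K$ with $\nu R(g,h)=g$ and $sR(g,h)=R(g,h)h$. Hence $\underline t\,R(g,h)=gh^t$.*
3. *There is $I\in K$ with $\nu I=\nu$, $sI=Is$ and $I=\bar\nu\nu+\bar sIs$, such that $Iu\le Iv$ whenever $\underline t\,u\le\underline t\,v$ for all $t\in N$.*

We work in this algebra from now on. The *numeral* $\underline t$ pushes the possibly nonstandard number $t$. Part 3 says that there are enough exponents to test programs that read a number.

### 4.2 Families

For $\mathbf t\in N^m$ put $\underline{\mathbf t}=\underline{t_1}\cdots\underline{t_m}$. A map $F:N^m\to K$ is a *family* if some $u\in K$ *represents* it, meaning that $F(\mathbf t)=\underline{\mathbf t}\,u$ for all $\mathbf t$. A map $\Phi:N^m\to N^n$ is *programmable* if $\mathbf t\mapsto\underline{\Phi(\mathbf t)}$ is a family.

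**Lemma 4.2.**

1. *Families include the constant maps and the maps $t\mapsto h^t$. They are closed under pointwise sum, pointwise product, and substitution of programmable maps.*
2. *Programmable maps include constants, projections and successor, and are closed under tupling and composition. A tuple $\mathbf t\in N^m$ is determined by $\underline{\mathbf t}$.*
3. *There are elements $J_m$ with $\underline{\mathbf t}J_m=\underline{\mathbf t}$ for $\mathbf t\in N^m$, such that elements $u,v\in J_mK$ satisfy $u\le v$ if and only if $\underline{\mathbf t}u\le\underline{\mathbf t}v$ for all $\mathbf t\in N^m$.*

Thus each $m$-ary family $F$ has a unique representative $\widehat F$ in $J_mK$. We refer to a use of part 3 as *testing on numerals*.

**Lemma 4.3.** *Let $A,B,C$ be unary families.*

1. *(Cases) If $A(0)\le B(0)$ and $A(t+1)\le B(t+1)$ for all $t$, then $A\le B$ pointwise.*
2. *(Induction) If $A(0)\le B(0)$, and $A(t+1)\le A(t)C(t)$ and $B(t)C(t)\le B(t+1)$ for all $t$, then $A\le B$ pointwise.*
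3. *(Sums) For every family $F$, the supremum $\sum_{t\in N}F(\mathbf a,t)$ exists and is a family in $\mathbf a$. Multiplication on either side distributes over it.*

### 4.3 Primitive Recursion

The key closure property is that a program mapping numerals to numerals still does so after nonstandardly many iterations.

**Lemma 4.4.** *For each programmable $\Phi:N^m\to N^m$ there is a programmable map $(\mathbf b,t)\mapsto\Phi^t(\mathbf b)$ with $\Phi^0(\mathbf b)=\mathbf b$ and $\Phi^{t+1}(\mathbf b)=\Phi(\Phi^t(\mathbf b))$.*

**Theorem 4.5.** *The primitive recursive function symbols can be interpreted by programmable maps on $N$ so that every equation provable in PRA holds in $N$.*

*Proof.* First, the uniqueness rule holds for programmable maps. Fix the parameters, let $u$ represent $T$, and put $C(t)=\underline t\,u$. Then $\underline{F(t+1)}=\underline{F(t)}\,C(t)$, and likewise for $F'$. Induction, applied in both directions, gives $\underline{F(t)}=\underline{F'(t)}$. So $F=F'$.

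Second, programmable maps are closed under primitive recursion. Given $F_0$ and $T$, iterate
$$\Phi(\mathbf a,i,r)=(\mathbf a,\ i+1,\ T(\mathbf a,r,i))$$
from $(\mathbf a,0,F_0(\mathbf a))$. By uniqueness, the leading components after $t$ steps are $\mathbf a$ and $t$. The last component therefore satisfies the recursion equations.

So the equations holding in $N$ include the defining equations and are closed under Goodstein's rules. ∎

For a quantifier-free formula $\varphi$, let $c_\varphi$ be its characteristic term, provably $0$ when $\varphi$ holds and $1$ otherwise. Its *guard* is the family $[\varphi]=0^{c_\varphi}$, where the base is the zero of $K$.

**Lemma 4.6.** *Guards commute with all elements of $K$, and*
$$[\varphi]+[\neg\varphi]=1,\qquad[\varphi\wedge\psi]=[\varphi][\psi],\qquad[\varphi\vee\psi]=[\varphi]+[\psi].$$
*Formulas provable in PRA have guard $1$, and refutable ones have guard $0$. If $\mathrm{PRA}\vdash\varphi\to\psi$, then $[\varphi]\le[\psi]$. If $\mathrm{PRA}\vdash\varphi\to a=b$ for terms $a,b$, then $[\varphi]F(a)=[\varphi]F(b)$ for every unary family $F$.*

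We may therefore split a calculation in $K$ into finitely many cases, and use in each case whatever PRA derives from it.

## 5 Soundness and Completeness

### 5.1 Finitary Hypotheses

We now read elements of $N$ as codes of words over $\Gamma$ and build an interpreter for them.

**Lemma 5.1.** *There is a unary family $E$ with $E(\varepsilon)=1$, $E(a)=a$ for $a\in\Gamma$, and $E(ww')=E(w)E(w')$ for all $w,w'\in N$. For every expression $g$ over $\Gamma$,*
$$g=\sum_{w\in N}\,[w\in L(g)]\,E(w).$$

**Lemma 5.2.** *For all $\pi,w\in N$, we have $[\mathrm{Cert}_f(\pi,w)]\,E(w)\le f$.*

For the opposite direction, we check the rules of KA inside a model of arithmetic.

**Lemma 5.3.** *If $H^{+\omega}\vdash e\le f$ with $e,f$ over $\Gamma$, then $I\Sigma_1\vdash\mathrm{Incl}_H(e,f)$.*

*Proof (of Theorem 2.1).* Lemma 5.3 gives one direction. Suppose that $I\Sigma_1\vdash\mathrm{Incl}_H(e,f)$. By Parsons' theorem, there is a term $T$ with
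$$\mathrm{PRA}\vdash w\in L(e)\to\mathrm{Cert}_f(T(w),w).$$
Lemmas 5.1, 4.6 and 5.2 give, in $K$,
$$e=\sum_w[w\in L(e)]E(w)\ \le\ \sum_w[\mathrm{Cert}_f(T(w),w)]E(w)\ \le\ f .$$
So $H^{+\omega}\vdash e\le f$ by Lemma 4.1. Lemma 3.2, applied to $H^{+3}$, removes all but three ghost stacks. ∎

### 5.2 StacKAT with Three or More Stacks

**Lemma 5.4.** *For all $k$-stack programs $e,f$, we have $I\Sigma_1\vdash\mathrm{Val}(e,f)\leftrightarrow\mathrm{Incl}_{S_k}(e,f)$.*

*Proof (of Theorem 2.2).* By Lemma 5.4 and Theorem 2.1, $I\Sigma_1\vdash\mathrm{Val}(e,f)$ if and only if $S_k^{+\omega}\vdash e\le f$. Since $S_k$ has three blocks, Lemma 3.2 removes all the ghost stacks. ∎

### 5.3 Completeness Relative to Unreachability

For a $\Pi_1$ sentence $\theta$, let $g_\theta$ be the following program. It pushes end markers on stacks 1 and 2. Above them it simulates a Turing machine searching for a counterexample to $\theta$, with markers and tape symbols coded by blocks of equal length. If the machine halts, the program removes everything it has pushed. When $\theta$ is true, $g_\theta=0$ is valid. Moreover, $I\Sigma_1$ proves that if $\theta$ fails, then $g_\theta$ relates every packet to itself.

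*Proof (of Theorem 2.3).* Suppose $H\vdash e\le f$, where $H$ is $S_k$ with finitely many valid hypotheses $g\le0$ added. By Lemma 5.3 and Parsons' theorem, a primitive recursive function computes a certificate for each $w\in L(e)$. Since $H$ is valid, whenever $w$ takes $p$ to $p'$, so does some entry of the certificate that lies in $L(f)$. The greatest length of such an entry, over all $w$ of length $n$, is primitive recursive in $n$.

Conversely, suppose that $e\le f$ has primitive recursive overhead $B$. This fact is a true $\Pi_1$ sentence $\theta$. Arguing by cases on $\theta$, the theory $I\Sigma_1$ proves $\mathrm{Val}(e,\,f+g_\theta e)$. By Theorem 2.2, $S_k\vdash e\le f+g_\theta e$. The valid equation $g_\theta=0$ now gives $e\le f$. ∎

**Example.** If $\theta$ states the consistency of $I\Sigma_1$, then $g_\theta=0$ is valid but not derivable from $S_k$, by Gödel's second theorem. For a different kind of failure, let $h$ read a block $ba^n$ on stack 1, run for at least $\mathrm{Ack}(n)$ steps, and restore the packet. Then $b_1a_1^*\le b_1a_1^*h$ is valid. It does not follow from $S_k$ even when all valid unreachability equations are added.

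## 6 Two Stacks and One Stack

### 6.1 Incompleteness for Two Stacks

Return to the programs in (1). Let $i$ and $i'$ denote the registers on stack $i$ with $(\nu,s)=(b,a)$ and $(\nu,s)=(a,b)$, respectively. Given a third stack, Lemma 3.1 yields
$$e_0=M_{12}M_{21'}=M_{13}M_{32}M_{21'}=M_{13}M_{31'},$$
and the same calculation applies to $f_0=M_{12'}M_{2'1'}$. In particular, $I\Sigma_1\vdash\mathrm{Val}(e_0,f_0)$. So the next result shows that Theorem 2.2 fails for $k=2$.

**Theorem 6.1.** $S_2\nvdash e_0\le f_0$.

The two programs pass on opposite sides of the packet whose stacks are both empty. The proof records this by a parity, much like a winding number.

*Proof.* Give a step weight $1$ if it changes stack 1 from $\varepsilon$ to $b$, or from $b$ to $\varepsilon$, while the *bottom* symbol of stack 2 is $b$. All other steps have weight $0$. Consider the Kleene algebra of sets of triples $(p,d,p')$, where $p,p'$ are packets and $d\in\mathbb Z/2$, and where composition adds weights. Interpret each letter by its weighted steps. Write $|X|$ for the relation obtained from $X$ by forgetting weights.

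A *rectangle* is a product of two sets of packets. Put $X\preceq Y$ if there is a finite union of rectangles $Q\subseteq|Y|$ such that $|X\setminus Y|\subseteq Q$. This implies $|X|\subseteq|Y|$. The relation $\preceq$ is a preorder containing inclusion and preserved by unions. It is preserved by products, since composing a rectangle with any relation gives a rectangle.

Suppose $Q$ witnesses $XY\preceq Y$. Then $|X|^*Q\subseteq|X|^*|Y|\subseteq|Y|$, and induction on $n$ gives $|X^nY\setminus Y|\subseteq|X|^*Q$. So $X^*Y\preceq Y$. The other star rule is symmetric, and $\preceq$ is admissible.

A step and its reverse have the same weight, so the three laws of each stack hold exactly. All laws involving headers hold exactly as well. Exchanging a step on stack 1 with a step on stack 2 changes the weight only if both stacks move between $\varepsilon$ and $b$. This concerns finitely many pairs of packets, and a single pair is a rectangle. Hence the quotient satisfies $S_2$.

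Now start from stacks $(ba^n,\varepsilon)$. The only run of $e_0$ has weight $1$, and the only run of $f_0$ has weight $0$. A witness $Q$ for $e_0\preceq f_0$ would thus be infinite. But $[\![f_0]\!]$ is a partial injection, so every rectangle inside it has at most one element. ∎

### 6.2 Completeness for One Stack

**Theorem 6.2.** *For one-stack programs, $S_1\vdash e\le f$ if and only if $[\![e]\!]\subseteq[\![f]\!]$. For programs without header letters, KA and the three stack laws suffice.*

*Proof.* Soundness is immediate. For completeness, first assume that there are no header letters. For $x=c_1\cdots c_n\in V^*$ put $\bar x=\bar c_n\cdots\bar c_1$. By completeness of KA, we may identify regular languages with expressions.

Jacobs et al. [12, §6.1] show that KA and the first two stack laws transform every expression into a finite sum of terms $\overline XY$, with $X,Y\subseteq V^*$ regular. So assume that $e=\overline XY$ and $f=\sum_j\overline{A_j}B_j$. Call $(x,y)$ *covered* if it equals $(ux',uy')$ with $(x',y')$ in some $A_j\times B_j$. Validity implies that all pairs in $X\times Y$ are covered.

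Take a congruence of finite index on $V^*$ saturating $X$, $Y$ and all $A_j$ and $B_j$. Let $m,n$ range over its classes. Write $a\cdot m$ for the class containing $am$, and $m_0$ for the class of $\varepsilon$. Call $(m,n)$ *good* if all of $m\times n$ is covered. With $A_j/m=\{x\mid xm\subseteq A_j\}$, define
$$Z_m=\sum_{n:\ (m,n)\text{ good}}n\ +\ \sum_j\overline{A_j/m}\;B_j .$$

We claim that $\bar aZ_{a\cdot m}\le Z_m$ is derivable. For the second sum, this follows from $(A_j/(a\cdot m))\,a\subseteq A_j/m$. For the first, let $(a\cdot m,n)$ be good. There are two cases.

- Suppose $(a\cdot m)\times n$ meets some $A_j\times B_j$. Then it lies inside it, so $a\in A_j/m$ and $\bar an\le\overline{A_j/m}\,B_j$.
- Otherwise, every pair $(ax,y)$ with $x\in m$ and $y\in n$ is covered using a nonempty $u$. So $n=an'$, where $n'=\{y\mid ay\in n\}$ is a union of classes that form good pairs with $m$. The third stack law gives $\bar an=\bar aan'\le n'\le Z_m$.

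Let $T$ be the matrix with entries $T_{m,m'}=\sum\{\bar a\mid a\cdot m=m'\}$. The claim says $TZ\le Z$, so $T^*Z\le Z$. The $(m_0,m)$ entry of $T^*$ is $\overline m$, and thus $\overline mZ_m\le Z_{m_0}$. A covered pair $(\varepsilon,y)$ lies in some $A_j\times B_j$, and $A_j/m_0\subseteq A_j$. Hence $Z_{m_0}\le f$. This proves $\overline mn\le f$ for every good pair, and $e$ is a finite sum of such terms.

Now allow headers. The elements $\alpha?\beta!$ form a system of matrix units. So the algebra presented by $S_1$ is isomorphic, as a semiring and hence as a Kleene algebra, to the matrices over their centralizer. Each letter corresponds to a matrix of header-free expressions, and therefore so does each program:
$$e=\textstyle\sum_{\alpha,\beta}\alpha?\,\beta!\,e_{\alpha\beta}.$$
If $e\le f$ is valid, then each $e_{\alpha\beta}\le f_{\alpha\beta}$ is valid, and the first part applies. ∎

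## 7 Related Work

**StacKAT.** The language, its stack laws and the one-stack normal form are due to Jacobs et al. [12]. Theorem 6.2 refutes the conjecture in their §6.2 and makes their rule scheme unnecessary. Our other theorems concern the multi-stack language, for which they note undecidability.

**Kleene Algebra with Hypotheses.** Completeness under hypotheses is usually proved by reduction to plain KA [7, 15, 20]. Chung and Kappé [5] obtain partial completeness from reductions defined on some expressions with regular closure. For commutativity conditions, incompleteness follows from complexity bounds [14], and derivability is itself undecidable [3, 16]. Xu et al. [21] show that it is decidable exactly for transitive conditions, and that KA is complete in that case. We know of no earlier description of the derivable inclusions by an arithmetical theory in the incomplete cases. Theorem 2.1 needs ghost stacks for this, and Theorem 6.1 shows that they cannot be omitted in general.

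**Auxiliary State.** KAT+B! [9] adds finite mutable state for use in equational proofs, and our ghost stacks are an unbounded version of that idea. Hopkins and Leiß [11] adjoin commuting push and pop symbols to $*$-continuous Kleene algebras in order to represent context-free languages. We work with the finitary axioms, where $*$-continuity is unavailable.

**Natural Numbers Objects.** Our exponents are a variant of Church numerals. Deriving copying and primitive recursion from iteration follows an idea of Paré and Román [18] for monoidal categories. Bonchi et al. [4] axiomatize Peano's numbers in categories with Kleene and Cartesian structure, and Nester [17] represents partial recursive functions in Elgot categories. Ye [22] identifies the initial coherent category with a parametrized natural numbers object with the $\Sigma_1$-fragment of $I\Sigma_1$. In those settings, tuples and a number object are part of the signature. Here they are constructed, along with their reasoning principles, from equations between letters.

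**Relative Completeness.** Theorem 2.3 resembles Cook's theorem for Hoare logic [6], but concerns inclusions between programs and uses only unreachability facts as an oracle. Nonstandard runs were used to analyze first-order program logics by Andréka, Németi and Sain [2].

## 8 Future Work

Two stacks remain unexplained. The system $S_2$ is strictly weaker than $I\Sigma_1$, and we have no exact description of what it derives. We also do not know whether fewer than three ghost stacks suffice in Theorem 2.1.

Theorem 2.2 offers a route to completeness for decidable fragments. If $I\Sigma_1$ proves that the positive answers of an equivalence checker are correct, then every equivalence it accepts is derivable, whatever its running time. Deterministic pushdown and multitape automata are natural candidates, though we have not carried out those formalizations. For certifying network verifiers in this way, the size of the resulting derivations would also need study.

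## A Proofs

### Proof of Lemma 3.1

For part 1, unfold the star once and note that $h$ commutes with $\mathsf{do}_x(h)$. Part 2 is (Sim). For part 3, put $u=\mathsf{do}_y(h)$. Then $s_yu=uh$, so
$$M_{xy}u=\nu_y\mathsf{do}_x(s_y)u=\nu_yu\,\mathsf{do}_x(h)=\mathsf{do}_x(h).$$

For part 4, let $x,y,z$ be distinct. Part 3 gives $M_{xy}M_{yz}=M_{xz}$. Hence $M_{xy}M_{yx}=M_{xy}M_{yz}M_{zx}=M_{xz}M_{zx}$, and $I_x$ is well defined. Next, $I_xM_{xy}=M_{xz}M_{zx}M_{xy}=M_{xy}$. Similarly $M_{yx}I_x=M_{yx}$, and then $I_xI_x=I_x$. The identities for $\nu_x$ and $s_x$ follow from part 1.

For part 5, unfolding gives $M_{xy}=\bar\nu_x\nu_y+\bar s_xM_{xy}s_y$. Multiply on the right by $M_{yx}$. ∎

### Proof of Lemma 3.2

A derivation uses finitely many ghost stacks, and $H^{+1}$ again has three blocks. So it suffices to remove one ghost stack.

Let $A$ be the algebra presented by $H$, with registers $1,2,3$ in the three blocks. Since $I_1$ is idempotent, $A'=I_1AI_1$ is a Kleene algebra with unit $I_1$ and star $u\mapsto I_1u^*$. We interpret $H^{+1}$ in $A'$.

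*Old letters.* For a letter $g\notin\Gamma_j$, put $\phi(g)=M_{1j}\,g\,M_{j1}$. The choice of $j$ does not matter. Indeed, if also $g\notin\Gamma_l$ with $l\ne j$, then $g$ commutes with $M_{jl}$, so
$$M_{1j}gM_{j1}=M_{1j}gM_{jl}M_{l1}=M_{1l}gM_{l1}.$$
Such an $l$ always exists, so $g$ commutes with $I_j=M_{jl}M_{lj}$. Hence $I_j$ commutes with the subalgebra generated by the letters outside $\Gamma_j$.

On this subalgebra, $\phi_j(u)=M_{1j}uM_{j1}$ is a semiring homomorphism into $A'$. It preserves star by (Sim), because $M_{1j}u=\phi_j(u)M_{1j}$. Every hypothesis avoids some $\Gamma_j$, so every hypothesis holds under $\phi$.

*New letters.* The two pushes will be the maps $n\mapsto2n+b$ for $b\in\{0,1\}$. For $i\ne j$, put
$$D^b_{ij}=\nu_js_j^b\,\mathsf{do}_i(s_js_j).$$
If $l$ is the third index, Lemma 3.1 gives $M_{li}D^b_{ij}=D^b_{lj}$ and $D^b_{ij}M_{jl}=D^b_{il}$. It follows that $I_iD^b_{ij}=D^b_{ij}=D^b_{ij}I_j$. It also follows that
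$$p_b=M_{1i}D^b_{ij}M_{j1}$$
is unchanged when $i$ or $j$ is replaced by $l$. These replacements connect all six pairs, so $p_b$ does not depend on $(i,j)$. Given a letter $g$, choose the pair with $g\notin\Gamma_i\cup\Gamma_j$. Then
$$p_b\,\phi(g)=M_{1i}D^b_{ij}\,g\,M_{j1}=M_{1i}\,g\,D^b_{ij}M_{j1}=\phi(g)\,p_b .$$

Reversing products while exchanging barred and unbarred letters preserves the KA axioms, the register laws and commutation. This mirror operation sends $M_{ij}$ to $M_{ji}$. Let $\bar p_c$ be the mirror image of $p_c$. By the mirrored argument, it is independent of the indices and commutes with every $\phi(g)$. Explicitly,
$$\bar p_c=M_{1j}\,u\,M_{l1},\qquad u=\nu_l(\bar s_j\bar s_js_l)^*\bar s_j^{\,c}\bar\nu_j .$$
Unfolding the star gives $s_js_ju=us_l$ and $\nu_js_j^bu=\delta_{bc}\nu_l$, where $\delta_{bc}$ is the Kronecker delta. By Lemma 3.1(2), $D^b_{ij}u=\delta_{bc}M_{il}$. Hence $p_b\bar p_c=\delta_{bc}I_1$, and $p_0,p_1,\bar p_0,\bar p_1$ form the required register in $A'$.

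*Conclusion.* If $H^{+1}\vdash e\le f$, then $\phi(e)\le\phi(f)$. For old letters, $\nu_1\phi(g)=\nu_jgM_{j1}=g\nu_1$. By structural induction and (Sim), $\nu_1\phi(e)=e\nu_1$, and likewise for $f$. So $e=\nu_1\phi(e)\bar\nu_1\le\nu_1\phi(f)\bar\nu_1=f$ in $A$. ∎

### Proof of Lemma 4.1

Let $G$ be the algebra presented by $H^{+\omega}$. Divide its ghost registers into one *data* register $d$, infinitely many *parameter* registers $x,x',\dots$, and infinitely many *scratch* registers $y,z,\dots$. We omit the subscript on the letters of $d$. Each element of $G$ is independent of all but finitely many registers.

*Step 1: reading a parameter without consuming it.* For $h$ independent of $x$, put
$$P_x(h)=M_{xy}\,\nu_x\,\mathsf{do}_y(s_xh),$$
where $y$ is any scratch register of which $h$ is independent. By Lemma 3.1(3) and (4), the choice of $y$ does not matter. For $u,g,h,h'$ independent of $x$, we have:

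- (a) $uh\le h'u$ implies $uP_x(h)\le P_x(h')u$, and the same with $\ge$.
- (b) $P_x(1)=I_x$, $\ \nu_xP_x(h)=\nu_x$, and $s_xP_x(h)=P_x(h)s_xh$.
- (c) If $gh=hg$, then $P_x(g)P_x(h)=P_x(gh)$.
- (d) $P_x(h)\,\mathsf{do}_x(1)=\mathsf{do}_x(h)$.

In each case, choose $y$ so that all elements involved are independent of it. Then (a) and (b) follow directly from Lemma 3.1. For (c), (a) and (b) give $s_xg\,P_x(h)=P_x(h)\,s_xgh$. So
$$P_x(g)P_x(h)=M_{xy}\nu_xP_x(h)\,\mathsf{do}_y(s_xgh)=P_x(gh).$$
For (d), we have $s_xh\,\mathsf{do}_x(1)=\mathsf{do}_x(1)\,h$. So the left side equals $M_{xy}\nu_x\mathsf{do}_x(1)\mathsf{do}_y(h)=\mathsf{do}_x(h)$.

*Step 2: nested uses of a parameter.* Put $c_{xy}=P_x(s_y)$. Let $K_0$ be the subalgebra generated by $\Gamma$, the letters of the data and scratch registers, and all $c_{xy}$. Call a scratch register $y$ *fresh* for $u\in K_0$ if $u$ is independent of $y$ and commutes with $c_{xy}$ for every parameter $x$.

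We check that $y$ is fresh for every generator that does not mention $y$. For letters, this is (a). Also by (a), $c_{x'z}$ is independent of every register other than $x'$ and $z$. If $z\ne y$, it therefore commutes with $c_{xy}$, by (a) when $x'\ne x$ and by (c) when $x'=x$. So all but finitely many $y$ are fresh for any given element of $K_0$.

For $h\in K_0$ and $y$ fresh for $h$, define
$$h^x=\nu_y\,c_{xy}\,\mathsf{do}_y(h)\in K_0 .$$
By (a), $c_{xy}M_{yz}=M_{yz}c_{xz}$, so $\nu_yc_{xy}M_{yz}=\nu_zc_{xz}$. With Lemma 3.1(3), this shows that $h^x$ does not depend on $y$. Choosing $y$ fresh for $u,h,h'$ and applying Lemma 3.1(2) proves (E1) on $K_0$. If $h$ is independent of $x$, then (a) with $u=\mathsf{do}_y(h)$ gives $h^x=P_x(h)$.

Suppose $gh=hg$. Take distinct $y,z$ fresh for both, and put $u=\mathsf{do}_y(g)\mathsf{do}_z(h)$. Then $s_ys_zu=ugh$. By (c) and (E1),
$$g^xh^x=\nu_y\nu_zc_{xy}c_{xz}u=\nu_y\nu_z(s_ys_z)^xu=\nu_y\nu_zu\,(gh)^x=(gh)^x .$$

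*Step 3: forcing $1^x=1$.* The element $1^x=I_x$ is idempotent, and it is central in $K_0$ by (E1). Put $u\preceq v$ if $\iota u\le\iota v$ for some finite product $\iota$ of elements $I_x$, with $x$ ranging over parameters. Centrality makes this an admissible preorder. Let $K$ be the quotient.

Applying (E1) to $\iota u$ shows that it holds for $\preceq$. In particular, $h\mapsto h^x$ is well defined on $K$. If $\iota gh=\iota hg$, then $\iota g$ and $\iota h$ commute in $K_0$ and represent $g$ and $h$ in $K$. So (E2) holds too, and every parameter is an exponent of $K$.

*Step 4: the three properties.* Derivable inclusions over $\Gamma$ hold in $K$ by construction. Conversely, suppose $\iota e\le\iota f$ in $G$. Multiply on the left by $\nu_x$ and on the right by $\bar\nu_x$ for each $x$ in $\iota$. Since $\nu_xI_x=\nu_x$, this gives $e\le f$ in $G$, proving part 1.

For part 2, take $R(g,h)=M_{dy}\,g\,\mathsf{do}_y(h)$ with $y$ fresh for $g$ and $h$.

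For part 3, take $I=I_d=M_{dy}M_{yd}$. The identities come from Lemma 3.1. Suppose $\underline tu\le\underline tv$ in $K$ for all $t$. Choose representatives $u,v\in K_0$ and a parameter $x$ of which both are independent. Then in $G$, for some $\iota$,
$$\iota\,\nu s^xu\le\iota\,\nu s^xv .$$
As $I_xs^x=s^x$, we may assume that $I_x$ is not a factor of $\iota$. Multiply on the left by $M_{dx}$, which commutes with $\iota$. Multiply on the right by $\mathsf{do}_x(1)$, which commutes with $u$ and $v$. By (d),
$$M_{dx}\,\nu\,s^x\,\mathsf{do}_x(1)=M_{dx}\,\nu\,\mathsf{do}_x(s)=M_{dx}M_{xd}=I .$$
Hence $\iota Iu\le\iota Iv$, that is, $Iu\le Iv$ in $K$. ∎

### Proof of Lemma 4.2

Put $\sigma(u)=R(u\nu,s)$. This element commutes with $s$, and $\underline t\,\sigma(u)=u\,\underline t$. Thus $\underline{\mathbf t}\,\sigma^m(u)=u\,\underline{\mathbf t}$ for $\mathbf t\in N^m$. By (E1), $\underline t\,\sigma(s)^{t'}=s^{t'}\underline t$. Define
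$$\mathsf{drop}=R(1,1),\qquad\mathsf{swap}=R(\sigma(\nu),\sigma(s)),\qquad\mathsf{copy}=R(\nu\nu,\ s\,\sigma(s)).$$
Using (E2),
$$\underline t\,\mathsf{drop}=1,\qquad \underline t\;\underline{t'}\,\mathsf{swap}=\nu\,\underline t\,\sigma(s)^{t'}=\underline{t'}\;\underline t,\qquad \underline t\,\mathsf{copy}=\nu\,\underline t\,\sigma(s)^t=\underline t\;\underline t .$$
With powers of $\sigma$, these operations can be applied at any position in a tuple. So every map that deletes, permutes or repeats entries is programmable.

Let $\Delta$ represent duplication of $m$-tuples. If $u,v$ represent two $m$-ary families, then $u+v$ represents their sum and $\Delta\,\sigma^m(u)\,v$ represents their product. The constant $u$ is represented by $\mathsf{drop}^mu$, the family $h^t$ by $R(1,h)$, and successor by $s$. Tupling is a pointwise product. Substitution and composition multiply representatives. From $\underline{\mathbf t}$ we recover each $\underline{t_j}$ by projection, and then $h^{t_j}=\underline{t_j}R(1,h)$ for every $h$. This proves parts 1 and 2.

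For part 3, put $J_0=1$ and $J_{m+1}=J_m\sigma^m(I)$. Since $\underline tI=\underline t$, we have $\underline{\mathbf t}J_m=\underline{\mathbf t}$. It remains to show that $\underline{\mathbf t}u\le\underline{\mathbf t}v$ for all $\mathbf t\in N^m$ implies $J_mu\le J_mv$. We use induction on $m$. If $\underline{t_0}\,\underline{\mathbf t}u\le\underline{t_0}\,\underline{\mathbf t}v$ always holds, Lemma 4.1(3) gives $I\underline{\mathbf t}u\le I\underline{\mathbf t}v$. This says $\underline{\mathbf t}\sigma^m(I)u\le\underline{\mathbf t}\sigma^m(I)v$, and the induction hypothesis applies. ∎

### Proof of Lemma 4.3

*Cases.* Let $u,v$ represent $A,B$. The assumptions give $\nu u\le\nu v$ and $Isu\le Isv$. Since $I=\bar\nu\nu+\bar sIs$, we get $Iu\le Iv$. Multiply on the left by $\underline t$.

*Induction.* Let $u$, $v$ and $h$ represent $A(t)\underline t$, $B(t)\underline t$ and $C(t)\underline{t+1}$. The assumptions give $\underline tsu\le\underline tuh$ and $\underline tvh\le\underline tsv$. Hence $s(Iu)\le(Iu)h$ and $(Iv)h\le s(Iv)$. By (E1) and $\nu u\le\nu v$,
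$$\underline tu\ \le\ \nu uh^t\ \le\ \nu vh^t\ \le\ \underline tv .$$
Multiply on the right by $\mathsf{drop}$.

*Sums.* It suffices to show that $g\nu s^*u$ is the supremum of the elements $g\underline tu$, for all $g,u\in K$. From $ss^*\le s^*1$ and (E1) we get $s^t\le s^ts^*\le s^*$, so it is an upper bound. Let $v$ be another. Then $\underline t\,\sigma(g)u\le\underline t\,\mathsf{drop}\,v$ for all $t$, so $I\sigma(g)u\le I\,\mathsf{drop}\,v$. Multiply on the left by $\nu s^*$. By (Sim),
$$\nu s^*I=\nu s^*,\qquad \nu s^*\sigma(g)=g\nu s^*,\qquad \nu s^*\mathsf{drop}=1 .$$
So $g\nu s^*u\le v$. ∎

### Proof of Lemma 4.4

Let $h$, $\Delta$, $\lambda(u)$ and $\widehat1$ be the representatives in $J_mK$ of the families sending $\mathbf a$ to
$$\underline{\Phi(\mathbf a)},\qquad\underline{\mathbf a}\;\underline{\mathbf a},\qquad u\,\underline{\mathbf a},\qquad 1,$$
respectively. Testing on numerals gives, for all $m$-ary families $F,F'$,
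$$h\widehat1=\widehat1,\qquad h\lambda(u)=\lambda(u)h,\qquad h\Delta=\Delta\,h\,\lambda(h),\qquad \widehat{FF'}=\Delta\,\lambda(\widehat F)\,\widehat{F'} .$$

Fix $\mathbf b$ and $t$, and put $q=\underline{\mathbf b}\,h^t$. We show that $q$ is a product of $m$ numerals. By (E1), $q\widehat1=1$ and $q\lambda(u)=uq$. By (E1) and (E2),
$$q\Delta=\underline{\mathbf b}\;\underline{\mathbf b}\,h^t\lambda(h)^t=\underline{\mathbf b}\,q\,\lambda(h)^t=\underline{\mathbf b}\,h^tq=qq .$$
Define $\chi(F)=q\widehat F$ on $m$-ary families. This map is monotone and sends the constant family $u$ to $q\widehat1u=u$. It preserves products, because
$$\chi(FF')=qq\,\lambda(\widehat F)\widehat{F'}=q\widehat F\,q\widehat{F'}.$$

For $1\le j\le m$, define a map $c_j:K\to K$ by $g^{c_j}=\chi(\mathbf a\mapsto g^{a_j})$. Applying $\chi$ to the conclusions of (E1) and (E2) for the exponents $a_j$ shows that $c_j$ is an exponent. Moreover,
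$$\underline{\mathbf c}=\chi(\mathbf a\mapsto\underline{\mathbf a})=q\lambda(1)=q .$$
Put $\Phi^t(\mathbf b)=\mathbf c$. This map is represented by $R(1,h)$. The two equations follow from $h^0=1$ and $h^{t+1}=h^th$, since a tuple is determined by its numerals. ∎

### Proof of Lemma 4.6

Everything commutes with $0$, and hence with $0^t$. Also $0^0=1$ and $0^{t+1}=0$. By Theorem 4.5, provably equivalent formulas have equal guards.

Define $\mathsf{if}(0,a,b)=a$ and $\mathsf{if}(c+1,a,b)=b$. For a unary family $F$, Cases on $c$ gives
$$F(\mathsf{if}(c,a,b))=0^cF(a)+0^{\mathsf{if}(c,1,0)}F(b).$$
Substituting $c_\varphi$,
$$F(\mathsf{if}(c_\varphi,a,b))=[\varphi]F(a)+[\neg\varphi]F(b).\tag{2}$$
Taking $F=1$ gives $[\varphi]+[\neg\varphi]=1$. Taking $F(t)=0^t$ with $(a,b)=(c_\psi,1)$ gives the law for conjunction. With $(a,b)=(0,c_\psi)$ it gives $[\varphi\vee\psi]=[\varphi]+[\neg\varphi][\psi]=[\varphi]+[\psi]$.

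If $\varphi\to\psi$ is provable, then $[\varphi]=[\varphi][\psi]\le[\psi]$. If $\varphi\to a=b$ is provable, then so is $\mathsf{if}(c_\varphi,a,b)=b$. Multiplying (2) by $[\varphi]$ gives the last claim. ∎

### Proof of Lemma 5.1

Let $\mathrm{tl}$ remove the first letter of a word. Let $r,z\in J_1K$ represent
$$w\mapsto\sum_{a\in\Gamma}[w\text{ begins with }a]\;a\;\underline{\mathrm{tl}(w)},\qquad w\mapsto[w=\varepsilon].$$
Put $E(w)=\underline w\,r^*z$. Unfolding the star gives $E(\varepsilon)=1$ and $E(a)=a$.

Fix $w'\in N$, and let $u\in J_1K$ represent $w\mapsto\underline{ww'}$. Test on numerals, splitting on whether $w$ is empty and on its first letter. This gives
$$uz=z\,\underline{w'}\,z,\qquad ur=ru+c,\quad\text{where }c=z\,\underline{w'}\,r .$$
In any Kleene algebra, $ur=ru+c$ implies $ur^*=r^*u+r^*cr^*$. Indeed, the right side contains $u$ and is closed under right multiplication by $r$. The left side contains $u+cr^*$ and is closed under left multiplication by $r$. Therefore
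$$ur^*z=r^*z\,\underline{w'}\,(1+rr^*)\,z=r^*z\,E(w').$$
Multiplying on the left by $\underline w$ gives $E(ww')=E(w)E(w')$.

Now let $\delta(w)$ be the state reached on $w$ by the automaton for $g$. Put
$$X_q=\sum_w[\delta(w)=q]\,E(w).$$
Since $E(\varepsilon)=1$ and $E(w)a=E(wa)$, these elements solve (Aut). So $g_q\le X_q$.

For the converse, fix $w$. Let $w{\restriction}i$ be its prefix of length $\min(i,|w|)$. Let $\ell(i)$ be the word of length at most one with $w{\restriction}(i+1)=(w{\restriction}i)\,\ell(i)$. Consider
$$A(i)=E(w{\restriction}i),\qquad B(i)=\sum_q[\delta(w{\restriction}i)=q]\,g_q,\qquad C(i)=E(\ell(i)).$$
We have $A(0)=1\le B(0)$ and $A(i+1)=A(i)C(i)$. Splitting on the finitely many values of $\ell(i)$ and using (Aut) gives $B(i)C(i)\le B(i+1)$. By Induction, $E(w)\le B(|w|)$. Hence $[\delta(w)=q]E(w)\le g_q$, and so $X_q=g_q$. Summing over accepting states finishes the proof. ∎

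### Proof of Lemma 5.2

Fix $\pi,w\in N$. Write $\pi_i$ for the entries of $\pi$, and let $\theta(i)$ be the formula $\mathrm{Cert}_f(\pi,w)\wedge i<|\pi|$. Define the family
$$A(n)=\sum_i[\theta(i)\wedge i<n]\,E(\pi_i).$$
Then $A(0)=0$ and $A(n+1)\le A(n)+[\theta(n)]E(\pi_n)$. We show that $[\theta(n)]E(\pi_n)\le f+A(n)$.

PRA proves that $\theta(n)$ implies one of finitely many cases. The first is $\pi_n\in L(f)$. Under its guard, $E(\pi_n)\le f$ by Lemma 5.1.

Each remaining case $\psi$ belongs to a hypothesis $g\le v_1+\dots+v_m$ and states
$$\theta(n)\ \wedge\ \pi_n=w_1uw_2\ \wedge\ u\in L(g)\ \wedge\ \bigwedge_j\big(i_j<n\wedge\pi_{i_j}=w_1v_jw_2\big).$$
Here $w_1,u,w_2$ and the $i_j$ are primitive recursive terms in $\pi$ and $n$, obtained by bounded search. Since the hypothesis holds in $K$, Lemmas 4.6 and 5.1 give
$$[\psi]E(\pi_n)\le[\psi]E(w_1)\,g\,E(w_2)\le\sum_j[\psi]E(w_1)\,v_j\,E(w_2)=\sum_j[\psi]E(\pi_{i_j})\le A(n).$$

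Thus $f+A(n+1)\le f+A(n)$ for all $n$. Apply Induction to the family $f+A$, with $B=f$ and $C=1$. It gives $A(n)\le f$ for all $n$. Finally, bounded search finds $w$ among the entries of a certificate, so $[\mathrm{Cert}_f(\pi,w)]E(w)\le A(|\pi|)\le f$. ∎

### Proof of Lemma 5.3

Work in an arbitrary model of $I\Sigma_1$. Let $C$ be its set of possible contents of the finitely many ghost stacks used in the derivation. Consider the $\Sigma_1$-definable subsets of $C\times\Gamma^*\times C$. Sum is union, and product composes $(c,w,c')$ with $(c',w',c'')$ to give $(c,ww',c'')$.

Define star using coded finite sequences. It preserves $\Sigma_1$-definability because $I\Sigma_1$ proves $\Sigma_1$-collection [10]. Both star induction rules follow by $\Sigma_1$-induction along a given sequence. So these sets form a Kleene algebra.

Interpret $a\in\Gamma$ as $\{(c,a,c)\mid c\in C\}$, and ghost letters as pushes and pops with the empty word in the middle. All laws about ghosts hold. An expression $g$ over $\Gamma$ denotes $\{(c,w,c)\mid w\in L(g)\}$. This is because, by $\Sigma_1$-induction, the sets $\{(c,w,c)\mid\delta(w)=q\}$ form the least solution of (Aut).

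Let $\mathrm{cl}(Y)$ consist of the triples $(c,w,c')$ such that $w$ has a certificate from $\{w'\mid(c,w',c')\in Y\}$. This set is $\Sigma_1$-definable by collection. By induction along certificates, it is the least $\Sigma_1$-definable superset of $Y$ closed under the certificate rule. So $\mathrm{cl}$ is a closure operator. Adding a common prefix or suffix to all entries of a certificate shows
$$X\,\mathrm{cl}(Y)\subseteq\mathrm{cl}(XY),\qquad\mathrm{cl}(Y)\,X\subseteq\mathrm{cl}(YX).$$

It follows that the preorder $X\preceq Y\iff X\subseteq\mathrm{cl}(Y)$ is admissible. For example, $XY\preceq Y$ gives $X\,\mathrm{cl}(Y)\subseteq\mathrm{cl}(Y)$, and hence $X^*Y\subseteq\mathrm{cl}(Y)$. The quotient satisfies $H$ by construction. So $e\preceq f$, which is $\mathrm{Incl}_H(e,f)$ in the model. As the model was arbitrary, $I\Sigma_1$ proves this sentence. ∎

### Proof of Lemma 5.4

We argue in $I\Sigma_1$. Each law of $S_k$ is valid on packets. Fix $p,p'$ and a certificate. By induction along the list, if an entry takes $p$ to $p'$, then so does some entry in $L(f)$. Thus $\mathrm{Incl}$ implies $\mathrm{Val}$.

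For the converse, we first normalize words. Given a header $\alpha$ and a word $w$, sort the letters of $\alpha?w$ by component, simplify the header letters, and cancel factors $a_i\bar a_i$. This is a primitive recursive sequence of applications of word equations in $S_k$. It ends either in a word with a factor that $S_k$ equates to $0$, or in a normal form
$$\alpha?\,\beta!\ \bar x_1y_1\cdots\bar x_ky_k,$$
where $\bar x_iy_i$ pops $x_i$ and pushes $y_i$ on stack $i$. Each step preserves the action on packets, and certificates can be extended along it in either direction.

Assume $\mathrm{Val}(e,f)$ and let $w\in L(e)$. By the hypothesis $1\le\sum_\alpha\alpha?$, it suffices to find a certificate for each $\alpha?w$. A word with a zero factor is its own certificate. Otherwise, the normal form shows that $w$ takes $(\alpha,x_1,\dots,x_k)$ to $(\beta,y_1,\dots,y_k)$. By assumption, so does some $w'\in L(f)$.

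The normal form of $\alpha?w'$ must then be $\alpha?\beta!\,\bar x'_1y'_1\cdots\bar x'_ky'_k$, where $x_i=u_ix'_i$ and $y_i=u_iy'_i$ for some words $u_i$. Start from the one-entry certificate $w'$. Extend it to $\alpha?w'$ using $\sum_\alpha\alpha?\le1$, and then to the normal form of that word. Since
$$\bar x_iy_i=\bar x'_i\,\bar u_iu_i\,y'_i,$$
repeated use of $\bar a_ia_i\le1$ extends it to the normal form of $\alpha?w$. Reversing the normalization extends it to $\alpha?w$. ∎
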